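# Tail Consistency of Dirichlet Location-scale Mixtures of Normals: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much of a heavy tail is learnt by a Dirichlet location-scale mixture of normals. Let the true density have a regularly varying tail, like the Cauchy, and let the base measure be the usual normal-inverse gamma. Then the posterior recovers all tail probabilities up to a point $x_n$ with vanishing relative error if and only if the expected number of observations above $x_n$ is of larger order than $\log n$. Further out the failure is severe: the maximum of a posterior predictive sample is negligible compared with the observed maximum. We identify the threshold for a general class of base measures, and show that a log-Cauchy scale lowers it to $\log\log n$. For this choice, the posterior follows the empirical distribution on all intervals at a nearly parametric rate, whatever process generated the data.

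*AMS subject classification.* Primary 62G20, 62G32; secondary 62G07.

*Keywords and phrases.* Posterior consistency, Dirichlet process, location-scale mixtures, regular variation, tail index, regression.

## 1 Introduction

A Dirichlet location-scale mixture of normals is the random density

$$f(x)=\int\frac1\sigma\,\phi\Big(\frac{x-\mu}{\sigma}\Big)\,dP(\mu,\sigma),\qquad P\sim Dir(\alpha G_0). \tag{1.1}$$

It goes back to Ferguson (1983) and Lo (1984). It is most often used with the conjugate normal-inverse gamma base measure $G_0$ of Escobar and West (1995).

Ghosal et al. (1999) proved posterior consistency of normal mixtures at light tailed densities. Tokdar (2006) showed that (1.1) is consistent also at heavy tailed densities such as the Cauchy. Later work weakened the conditions for normal mixtures and added rates; see Wu and Ghosal (2008), Canale and De Blasi (2017) and Bariletto and Walker (2026). These results concern weak or $L_1$ neighborhoods, which put no constraint on the relative error of a small probability. They show that a heavy tail does not spoil estimation of the bulk, but not that the tail itself is learnt.

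The available evidence on that question is negative. Using the bounds of Doss and Sellke (1982), Li et al. (2019) showed that for the usual base measures almost all draws from (1.1) share one tail index, which no data can change. Positive results have been obtained for models with a built-in power tail, namely Pareto mixtures (Li et al., 2019) and transformed Gaussian processes (Tokdar et al., 2024). However, the tail index of a draw is a limit as $x\to\infty$ with $n$ fixed. It says nothing about the range in which the large observations lie.

Our main result finds exactly the range on which the tail is learnt. Write the base density of $\sigma$ as $\sigma^{-1}e^{-L(\sigma)}$, and let the true survival function $\bar F_0$ be regularly varying. Under mild conditions, the posterior is consistent in relative error on $(-\infty,x_n]$ if and only if

$$n\bar F_0(x_n)/L(n)\to\infty \tag{1.2}$$

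(Theorems 4.1 and 5.1). For the conjugate base measure $L(n)\asymp\log n$. With Cauchy data, for example, the tail is learnt precisely up to $x_n=o(n/\log n)$. At the edge of the sample this posterior understates tail probabilities by an unbounded factor (Theorem 5.2). A log-Cauchy scale gives $L(n)\asymp\log\log n$, which is also the threshold for almost sure consistency of the empirical tail.

The theorem of Schwartz (1965) compares likelihoods on the scale $e^{\epsilon n}$, which is too coarse to detect $\log n$ observations. We use instead an inequality that holds for each fixed data set. It also gives a bound of Dvoretzky–Kiefer–Wolfowitz type for the posterior (Theorem 3.1), and nearly minimax estimation of the tail index, with no smoothness assumption.

Section 2 fixes the setting and Section 3 develops the inequality. Sections 4 and 5 prove the two directions of (1.2), and Section 6 treats regression. The longer technical proofs are collected in the appendix.

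## 2 Preliminaries

**Tail consistency.** Unless stated otherwise, $X_1,X_2,\dots$ are independent with density $f_0$ and distribution $F_0$. Let $F$ be the distribution with density (1.1), let $\bar F(x)=F(x,\infty)$, and let $\Pi_n$ be the posterior given $X_1,\dots,X_n$. The marginal likelihood is positive, and it is finite for Lebesgue almost all data sets. Only such data sets are considered. Put

$$\mathcal R(x)=\sup_{y\le x}\big|\bar F(y)/\bar F_0(y)-1\big| .$$

The posterior is *tail consistent up to* $x_n$ if $\Pi_n(\mathcal R(x_n)>\epsilon)\to0$ almost surely for every $\epsilon>0$.

**Assumption A.** Under $G_0$, the variables $\mu/\sigma$ and $\sigma$ are independent. The first has a positive continuous density and a finite absolute moment of some positive order. The second has density $\sigma^{-1}e^{-L(\sigma)}$, where $L$ is continuous and eventually nondecreasing, with $L(x)=O(\log x)$ and $L(x^2)=O(L(x))$ as $x\to\infty$.

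**Assumption B.** $\bar F_0$ is regularly varying with index $-\kappa<0$, and $F_0(-x)=O(\bar F_0(x))$ as $x\to\infty$.

**Assumption C.** $|x|f_0(x)=O(\bar F_0(|x|))$ as $|x|\to\infty$.

Remark 2.1. The *conjugate* base measure has $\mu\mid\sigma\sim N(0,\xi\sigma^2)$ and $\sigma^{-2}\sim Gamma(r_0,\lambda_0)$. It satisfies A with $L(x)\sim2r_0\log x$. Under the *log-Cauchy* base measure, $\mu/\sigma$ and $\log\sigma$ are independent standard Cauchy variables. It satisfies A with $L(x)\sim2\log\log x$. Assumption C is used only for the negative results. It follows from B if $f_0$ is eventually monotone in each tail.

**Notations.** Write $\theta=(\mu,\sigma)\in\Theta=\mathbb R\times(0,\infty)$ and $|\theta|=|\mu|+\sigma$. Let $\phi_\theta$ and $\Phi_\theta$ be the $N(\mu,\sigma^2)$ density and measure. Let $N(A)$ count the observations in $A$, and put

$$k(v)=n\bar F_0(v),\qquad L_n=L(n).$$

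Positive constants $c,C$ may change from line to line. Considering separately $\sigma>v/2$ and $|\mu|>v/2$ gives

$$\phi_\theta(x)\le1/v\quad\text{if } |\theta|>v,\ |x|\le v/10. \tag{2.1}$$

If $G_0$ has density $g_0$, define for $d=(m,s)\in\Theta$

$$\mathrm{cost}(d)=\log^+\sup\big\{1/(s^2g_0(\mu,\sigma)):\ |\mu-m|\le s,\ s\le\sigma\le3s\big\}.$$

Under A, $L(n^b)\asymp L_n$ for every $b>0$. Also $L_n\ge\log\log n$ eventually, because $\frac12e^{-L_n}\log n\le G_0(\sigma>\sqrt n)\to0$. There is a $C$ such that, for each fixed $M$ and all large $n$,

$$\mathrm{cost}(m,s)\le CL_n\quad\text{if } 1/M\le s\le n^{3/\kappa},\ |m|\le Ms. \tag{2.2}$$

Under B, $k(n^{b/\kappa})=n^{1-b+o(1)}$ for $b>0$, and Potter's bounds give

$$k(rv)\le Cr^{-\kappa-1}k(v)\qquad(0<r\le1,\ v>0). \tag{2.3}$$

**The gamma representation.** For a finite measure $\Gamma$ on $\Theta$ with total mass $\|\Gamma\|$, put

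$$\lambda_\Gamma=\int\phi_\theta\,d\Gamma,\qquad \Lambda(A)=\int_A\lambda_\Gamma,\qquad W(v)=\Gamma(|\theta|>v),$$

$$\ell(\Gamma)=\sum_{i\le n}\log\lambda_\Gamma(X_i)-\|\Gamma\|.$$

Let $\mathcal G$ be the law of the gamma process with shape measure $\alpha G_0$, and define the probability measure

$$Q(d\Gamma)\propto\prod_{i\le n}\lambda_\Gamma(X_i)\,\mathcal G(d\Gamma).$$

Under $\mathcal G$, the measure $\Gamma/\|\Gamma\|$ is $Dir(\alpha G_0)$ and is independent of $\|\Gamma\|$. Hence under $Q$, $F=\Lambda/\|\Gamma\|$ has law $\Pi_n$ and $\|\Gamma\|\sim Gamma(n+\alpha,1)$. We write $\mathbb P$ for the joint law of the data and $\Gamma\sim Q$.

## 3 Density Estimation: A Finite Sample Inequality

In this section the data are arbitrary fixed numbers, except in Corollary 3.1.

*3.1. Perturbing the mixing measure.* The first lemma says that a posterior draw cannot be improved much by reweighting it and adding a few components.

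**Lemma 3.1.** *Let $D\subset\Theta$ be finite and nonempty, let $K\ge1$, and let $\psi:\Theta\to[1/2,2]$ be a simple function. Then, with $C_\alpha$ depending only on $\alpha$,*

$$E_Q\sup_\nu e^{\ell(\psi\Gamma+\nu)-\ell(\Gamma)}\le\prod_{d\in D}C_\alpha K^3e^{\mathrm{cost}(d)},$$

*where the supremum is over measures $\nu$ on $D$ with $\|\nu\|\le K$.*

Remark 3.1. This is a posterior counterpart of the gradient condition of Lindsay (1983) for the maximum likelihood mixture. The proof uses the scaling property of the gamma process (Tsilevich et al., 2001). Changes of variable in the posterior integral also underlie Castillo and Rousseau (2015) and Hoffmann et al. (2015).

The second lemma cuts any normal density along the boundary of a set, using one small dictionary of components. Let $A$ be a finite union of closed intervals, possibly unbounded, with between one and four boundary points. Given $H>0$ and $R\ge6$, put

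$$h=He^{-R},\qquad Z=5\sqrt R,\qquad A^+=\{x:\mathrm{dist}(x,A)\le4Zh\},$$

$$\Delta(\mu)=\mathrm{dist}(\mu,\partial A),\qquad z=z(\theta)=\Delta(\mu)/\sigma .$$

**Lemma 3.2.** *There are a Borel set $S\subset\Theta$ and a set $D$ of at most $CR^2$ points $(m,s)$, each with $h\le s\le3H$ and $\Delta(m)\le12Zs$, such that every $\theta$ admits a measure $\nu_\theta$ on $D$ satisfying*

1. $1_A\phi_\theta\le1_S(\theta)\phi_\theta+\lambda_{\nu_\theta}$ *on* $\mathbb R$,
2. $1_S(\theta)+\|\nu_\theta\|\le\Phi_\theta(A^+)+1\{\sigma>H\}+e^{-R}e^{-z^2/8}$,
3. $\|\nu_\theta\|\le e^{4R}e^{-z^2/8}$.

Both lemmas are proved in the appendix. To combine them, set

$$V=\int e^{-z^2/8}d\Gamma,\qquad \mathcal E=W(H)+e^{-R}V,\qquad \mathcal C=\sum_{d\in D}\{\mathrm{cost}(d)+\log(C_\alpha K^3)\}.$$

**Proposition 3.1.** *Let $0<t\le1/2$, $y>0$ and $K\ge1$. Outside a set of $Q$-probability at most $2e^{-y}$, the condition $e^{4R}V\le K$ implies*

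$$\Lambda(A^+)\ge(1-t)N(A)-\mathcal E-(\mathcal C+y)/t, \tag{3.1}$$

$$\Lambda(\mathbb R\setminus A^+)\le(1+t)N(\mathbb R\setminus A)+\mathcal E+(\mathcal C+y)/t. \tag{3.2}$$

Proof. Since $\Gamma$ is discrete, $\nu=\int\nu_\theta\,d\Gamma$ is well defined. By Lemma 3.2,

$$\|\nu\|\le K,\qquad \lambda_{1_S\Gamma+\nu}\ge1_A\lambda_\Gamma,\qquad \Gamma(S)+\|\nu\|\le\Lambda(A^+)+\mathcal E.$$

So passing from $\Gamma$ to $(1+t1_S)\Gamma+t\nu$ raises $\ell$ by at least

$$N(A)\log(1+t)-t\Lambda(A^+)-t\mathcal E.$$

Passing to $(1-t+t1_S)\Gamma+t\nu$ raises it by at least

$$N(\mathbb R\setminus A)\log(1-t)+t\Lambda(\mathbb R\setminus A^+)-t\mathcal E.$$

By Lemma 3.1 and Markov's inequality, each gain exceeds $\mathcal C+y$ with probability at most $e^{-y}$. Now use $\log(1+t)\ge t(1-t)$ and $-\log(1-t)\le t(1+t)$. □

The next lemma controls $\mathcal E$.

**Lemma 3.3.** *For every $v>0$,*

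$$E_Q\,e^{W(v)/8}\le C\,2^{N(|x|>v/10)}\,e^{\mathrm{cost}(0,v/10)}.$$

Proof. Write $W=W(v)$. Halve $\Gamma$ on $\{|\theta|>v\}$ and add mass $W/4$ at $d=(0,v/10)$. On $\{|x|\le v/10\}$ we have $\phi_d\ge2/v$, so by (2.1) $\lambda_\Gamma$ does not decrease there. Elsewhere it is at worst halved. The total mass falls by $W/4$. Lemma 3.1 therefore gives

$$E_Q[e^{W/4};\,W\le4K]\le C_\alpha K^3\,2^{N(|x|>v/10)}e^{\mathrm{cost}(d)}.$$

On $\{4(K-1)\le W<4K\}$ we have $e^{W/8}\le e^{-(K-1)/2}e^{W/4}$. Sum over $K=1,2,\dots$. □

*3.2. A bound for all intervals.* Let $F_n=N/n$, let $I^\delta$ be the closed $\delta$-neighborhood of $I$, and put $\epsilon_n=n^{-1/2}(\log n)^{3/2}$.

**Theorem 3.1.** *Suppose $g_0(\mu,\sigma)\ge b^{-1}(1+|\mu|+\sigma+1/\sigma)^{-b}$ for some $b>0$. For every $B\ge1$ there is a $C$ with the following property. For all $n\ge2$ and all data in $[-n^B,n^B]$, with posterior probability at least $1-n^{-B}$, every interval $I$ satisfies*

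$$\sqrt{F_n(I)}\le\sqrt{F(I^\delta)}+C\epsilon_n,\qquad \sqrt{F(I)}\le\sqrt{F_n(I^\delta)}+C\epsilon_n,$$

*where $\delta=n^{-B}$.*

Remark 3.2. The log-Cauchy base measure satisfies the hypothesis, while the conjugate one does not. We do not claim that the power of $\log n$ is optimal.

Proof of Theorem 3.1. Take $H=10n^B$. Take $R$ to be a large multiple of $\log n$, so that $4Zh\le\delta/4$ and $e^{-R}\le1/n$. By Lemma 3.3 and the tail bounds of the gamma distribution, outside probability $n^{-B}/2$,

$$W(H)\le C\log n,\qquad \big|\sqrt{\|\Gamma\|}-\sqrt n\big|\le C\sqrt{\log n}. \tag{3.3}$$

Then $V\le\|\Gamma\|\le Cn$ and $\mathcal E\le C\log n$. Put $K=Cne^{4R}$.

Let $A$ range over unions of one or two closed intervals with endpoints in $(\delta/4)\mathbb Z\cap[-2n^B,2n^B]$. Each dictionary point costs at most $C\log n$, so $\mathcal C\le C\log^3n$. Apply Proposition 3.1 to all these sets and all $t=2^{-j}$, $1\le j\le\log_2n$. There are polynomially many cases, so $y=C\log n$ makes the total exceptional probability at most $n^{-B}/2$. Optimizing over $t$ and using (3.3) to normalize gives, for all these $A$,

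$$\sqrt{F_n(A)}\le\sqrt{F(A^+)}+C\epsilon_n,\qquad \sqrt{F(\mathbb R\setminus A^+)}\le\sqrt{F_n(\mathbb R\setminus A)}+C\epsilon_n .$$

For the first assertion, obtain $A$ by rounding $I\cap[-n^B,n^B]$ outwards to the grid. Then $A^+\subset I^\delta$. For the second, round $[-n^B,n^B]\setminus I^\delta$ outwards. Then $A^+\cap I=\emptyset$ and $F_n(\mathbb R\setminus A)\le F_n(I^\delta)$. If the set to be rounded is empty, the corresponding assertion is trivial. □

To read off the tail index, we apply to $F$ the ratio statistic used by Carpentier and Kim (2015), in the form $\kappa_x(F)=\log_2\{\bar F(x)/\bar F(2x)\}$.

**Corollary 3.1.** *Let $G_0$ be as in Theorem 3.1. Let $f_0$ be bounded, with $\int|x|^\eta f_0<\infty$ for some $\eta>0$. Then almost surely, with posterior probability tending to one,*

$$\sup_I\big|\sqrt{F(I)}-\sqrt{F_0(I)}\big|\le C\epsilon_n. \tag{3.4}$$

*If also $\bar F_0(x)=cx^{-\kappa}\{1+O(x^{-\kappa\rho})\}$ for some $\rho>0$, and $x_n^{-\kappa}\asymp\epsilon_n^{2/(2\rho+1)}$, then in the same sense*

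$$|\kappa_{x_n}(F)-\kappa|\le C(\log^3n/n)^{\rho/(2\rho+1)}.$$

Proof. For $B>\max(1,1/\eta)$ the data eventually lie in $[-n^B,n^B]$, and $F_0(I^\delta\setminus I)\le C/n$. Bernstein's inequality on a grid of $n$ quantiles and the Borel–Cantelli lemma give $\sup_I|\sqrt{F_n(I)}-\sqrt{F_0(I)}|=O(\sqrt{\log n/n})$ almost surely. So (3.4) follows from Theorem 3.1. In turn, (3.4) gives $|\kappa_{x_n}(F)-\kappa|\le C(x_n^{-\kappa\rho}+\epsilon_nx_n^{\kappa/2})$. □

Remark 3.3. By (3.4), the posterior contracts at the rate $\epsilon_n$ in Kolmogorov distance, however rough $f_0$ is. The minimax rate for $\kappa$ under such second order conditions is $n^{-\rho/(2\rho+1)}$ (Hall and Welsh, 1984; Carpentier and Kim, 2015). The point $x_n$ depends on $\kappa$ and $\rho$, but the prior does not.

## 4 Density Estimation: Tail Consistency

To reach the exact threshold we keep $R$ fixed, so that the dictionary has bounded size. The bulk of the sample must then contribute little to $V$. The next lemma ensures this.

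**Lemma 4.1.** *Assume A and B, and let $b_n\ge L_n$. Uniformly over data satisfying*

$$N(|x|>v)\le C_0\{k(v)+b_n\}\quad\text{for all }v>0, \tag{4.1}$$

*we have, with $Q$-probability tending to one,*

$$W(v)\le C\{k(v)+b_n\}\quad\text{for all }v>0. \tag{4.2}$$

Proof. Consider the $O(\log n)$ powers of two in $[1,2n^{2/\kappa}]$. By Lemma 3.3, (2.2) and (2.3), the bound fails at each of them with probability at most $e^{-2L_n}\le(\log n)^{-2}$. Monotonicity, (2.3) and $k(n^{2/\kappa})\to0$ extend it to all $v\ge1$. For $v<1$ use $\|\Gamma\|\le2n\le Ck(1)$. □

**Theorem 4.1.** *Assume A and B. If $n\bar F_0(x_n)/L(n)\to\infty$, then the posterior is tail consistent up to $x_n$.*

Remark 4.1. It follows that the upper $p_n$-quantile is estimated with vanishing relative error when $p_n\to0$ and $np_n/L_n\to\infty$. If $x_n\to\infty$ in the theorem, the posterior of $\kappa_{x_n}(F)$ concentrates at $\kappa$. Thus the conjugate model does recover the tail index, provided it is read inside the range (1.2).

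Remark 4.2. We use the following result of Wellner (1978). If $U_n$ is the uniform empirical distribution function and $b_n/\log\log n\to\infty$, then $\sup_{b_n/n\le p\le1}|U_n(p)/p-1|\to0$ almost surely. This fails when $b_n$ is a constant multiple of $\log\log n$ (Kiefer, 1972). So the log-Cauchy posterior has the same almost sure threshold as the empirical distribution.

Proof of Theorem 4.1. Enlarging $x_n$ if needed, we may assume $n^{1/(2\kappa)}\le x_n\le n^{2/\kappa}$. Put $b_n=\{k(x_n)L_n\}^{1/2}$. Wellner's theorem, applied to the $|X_i|$ and to the $X_i$, shows that almost surely (4.1) holds eventually and

$$\sup_{u:\,k(u)\ge b_n}|N(u,\infty)/k(u)-1|\to0. \tag{4.3}$$

Fix a data sequence with these two properties. We work on the event that (4.2) holds and $\|\Gamma\|\le2n$. Below, $t>0$ is small and fixed, and $C$ does not depend on $t$.

*The tail.* Choose $R$ so large that $20\sqrt R\,e^{-R/2}\le t$ and $e^{-\kappa R/2}<t$. For a large fixed $u_0$, let $u$ range over the points $u_0(1+t)^j\le2x_n$, $j\ge0$. Take $H=e^{R/2}u$, so that $4Zh\le tu$ and $k(H)\le tk(u)$. Let $A$ be $[u,\infty)$ or $(-\infty,u]$.

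Uniformly in these $u$ we have $b_n=o(k(u))$, so $W(H)\le Ctk(u)$ for large $n$. If $|\theta|\le2^{-j}u$ with $j\ge1$, then $z\ge2^{j-1}$. Hence, by (4.2) and (2.3),

$$V\le W(u/2)+\sum_{j\ge1}e^{-4^j/32}\,W(2^{-j-1}u)\le Ck(u).$$

Thus $\mathcal E\le Ctk(u)$. Take $K=Ce^{4R}k(u)$ and $y=2L_n$. Since $R$ is fixed, (2.2) gives

$$\mathcal C+y=O(L_n+\log k(u))=o(k(u)),$$

uniformly in $u$. Use (3.1) for $[u,\infty)$ and (3.2) for $(-\infty,u]$. Together with (4.3), they give

$$\Lambda((1-t)u,\infty)\ge(1-Ct)k(u),\qquad \Lambda((1+t)u,\infty)\le(1+Ct)k(u)$$

at all grid points, outside probability $O(e^{-2L_n}\log n)\to0$. By monotonicity, regular variation and $\|\Gamma\|/n\to1$, we get $|\bar F/\bar F_0-1|\le Ct$ on $[2u_0,x_n]$ with posterior probability tending to one.

*The bulk.* Fix $u\in\mathbb R$ and a small $t'>0$. Choose $H$ with $\bar F_0(H)\le t'$, and then $R$ with $\max(4Zh,e^{-R})\le t'$. Apply Proposition 3.1 to the same two half-lines, with $t'$ in place of $t$, $K=2ne^{4R}$ and $y=\log n$. Now $\mathcal E\le Ct'n$ and $\mathcal C=O(\log n)$. So, with posterior probability tending to one,

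$$\bar F(u-t')\ge\bar F_0(u)-Ct',\qquad \bar F(u+t')\le\bar F_0(u)+Ct'.$$

Since $u$ and $t'$ are arbitrary and $F_0$ is continuous, $\sup|\bar F-\bar F_0|\to0$ in posterior probability. As $\bar F_0(2u_0)>0$, this controls the ratio on $(-\infty,2u_0]$. □

## 5 Density Estimation: Tail Inconsistency

Beyond the range (1.2), the posterior uses too few components to imitate a power law. Define the window

$$T(v,M)=\{\theta:v<|\theta|\le Mv\}.$$

Call a window $T$ *$J$-crowded* if the $J$ heaviest atoms of $\Gamma$ in $T$ carry less than $(1-e^{-L_n})\Gamma(T)$.

**Lemma 5.1.** *Assume A, B and C. There is a constant $C_1$ such that the following holds for each $M\ge2$ and all $n\ge n_0(M)$. If $n^{1/(2\kappa)}\le v\le n^{2/\kappa}$, $w\ge1$ and*

$$J\ge C_1\{1+(Mw+k(v))/L_n\},$$

*then $T=T(v,M)$ satisfies*

$$\mathbb P(\Gamma(T)\le w,\ T\text{ is }J\text{-crowded})\le e^{-2L_n}.$$

The proof is in the appendix. It is essential that $C_1$ does not depend on $M$.

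We also note that (4.2) holds with $b_n=L_n$, with $\mathbb P$-probability tending to one. Indeed, a binomial count $N$ satisfies $Ee^N\le e^{2EN}$, so it exceeds $2EN+2L_n$ with probability at most $e^{-2L_n}$. A union bound over powers of two gives (4.1), and Lemma 4.1 applies.

**Theorem 5.1.** *Assume A, B and C. If $n\bar F_0(x_n)/L(n)$ is bounded along a subsequence, then for some $\epsilon>0$,*

$$\Pi_n(\mathcal R(x_n)\le\epsilon)\to0$$

*in probability along that subsequence. Hence (1.2) is necessary and sufficient for tail consistency up to $x_n$.*

Proof. Let $K_0>0$ bound the ratio, and let $u_n$ be the smallest solution of $k(u_n)=K_0L_n$. Then $u_n=n^{1/\kappa+o(1)}$, and $u_n\le x_n$ along the subsequence. If the assertion is false, then $\limsup_n\mathbb P(\mathcal R(u_n)\le1/j)>0$ for every $j$.

*A limiting mixing measure.* List all triples $(r,M,\omega)$ of positive rationals with $M\ge2$. By Lemma 5.1, for each triple the following event has probability tending to one: the window $T(ru_n,M)$ either has mass above $\omega L_n$ or is not $J$-crowded, where

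$$J=\lceil C_1(1+M\omega+2K_0r^{-\kappa})\rceil. \tag{5.1}$$

So we can pick $n_j\to\infty$ and realizations $\Gamma_j$ that satisfy the first $j$ of these events, as well as $\mathcal R(u_{n_j})\le1/j$, $|\,\|\Gamma_j\|/n_j-1|\le1/j$, and (4.2) with $b_n=L_n$.

Let $\gamma_j$ be the image of $\Gamma_j/L_{n_j}$ under $\theta\mapsto\theta/u_{n_j}$. Then

$$\gamma_j(|\theta|>r)\le C(1+r^{-\kappa-1})\qquad(r>0), \tag{5.2}$$

$$\int\Phi_\theta(x,\infty)\,d\gamma_j\to K_0x^{-\kappa}\qquad(0<x\le1). \tag{5.3}$$

A subsequence converges vaguely on $\bar\Theta=(\mathbb R\times[0,\infty))\setminus\{0\}$ to a measure $\gamma$, which also satisfies (5.2).

*The limit has few atoms.* If $\omega>\gamma(r\le|\theta|\le Mr)$, then for large $j$ all but $o(1)$ of the $\gamma_j$-mass of $T(r,M)$ sits on $J$ points, with $J$ as in (5.1). So the support of $\gamma$ has at most $J$ points in $\{r<|\theta|<Mr\}$. Hence $\gamma=\sum w_i\delta_{\theta_i}$, with finitely many atoms in each compact subset of $\bar\Theta$.

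Since $\gamma(|\theta|>1)<\infty$, for fixed $M$ and large $r$ we may take $\omega=1/M$, and then $J\le3C_1+1$. As $M$ is arbitrary,

$$m(r):=\#\{i:1/2\le|\theta_i|\le r\}=o(\log r)\qquad(r\to\infty). \tag{5.4}$$

*The limit is an exact power law.* Put $\Phi_{(\mu,0)}=\delta_\mu$, and let $g$ be continuous with compact support in $(0,1)$. The function $\theta\mapsto\int g\,d\Phi_\theta$ is continuous on $\bar\Theta$, vanishes at infinity, and is $O(|\theta|^{\kappa+2})$ at the origin. By (5.2), its $\gamma_j$-integral converges to its $\gamma$-integral. So (5.3) shows that $\gamma$ has no atom $(\mu,0)$ with $0<\mu<1$, and that

$$\sum_{i:\,\sigma_i>0}w_i\phi_{\theta_i}(x)=K_0\kappa x^{-\kappa-1} \tag{5.5}$$

almost everywhere on $(0,1)$.

For complex arguments,

$$|\phi_\theta(x+\mathrm iy)|=(2\pi)^{-1/2}\sigma^{-1}\exp\{(y^2-(x-\mu)^2)/(2\sigma^2)\}.$$

On compact subsets of the sector $\{|y|<x/2\}$, this is uniformly $O(|\theta|^{\kappa+2})$ as $\theta\to0$ and $O(1/|\theta|)$ as $|\theta|\to\infty$. By (5.2), the series in (5.5) converges locally uniformly on the sector. It is therefore analytic, and (5.5) holds for all $x>0$.

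*The contradiction.* Each $q_i(x)=x^\kappa w_i\phi_{\theta_i}(x)$ is log-concave on $(0,\infty)$, and $xq_i(x)\le K_0\kappa$ by (5.5). A log-concave density has a nondecreasing hazard rate. Integrating the hazard rate of $q_i/\int q_i$ up to its median $x_*$ gives $\log2\le2x_*q_i(x_*)/\int q_i$. Thus $\int q_i\le3K_0\kappa$.

Now multiply (5.5) by $x^\kappa$ and integrate over $[1,r]$. Atoms with $|\theta_i|<1/2$ contribute $O(1)$ by (5.2), because $\int_1^\infty x^\kappa\phi_\theta=O(|\theta|^{\kappa+2})$ for them. Atoms with $|\theta_i|>10r^{\kappa+1}$ contribute $O(1)$ by (2.1) and (5.2). Therefore

$$K_0\kappa\log r\le O(1)+3K_0\kappa\,m(10r^{\kappa+1}),$$

which contradicts (5.4). □

For the conjugate model we can also give the direction of the error at the edge of the sample.

**Theorem 5.2.** *Let $G_0$ be conjugate and assume B and C. If $n\bar F_0(x_n)=O(1)$, then for every $\epsilon>0$,*

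$$\Pi_n(n\bar F(x_n)>\epsilon)\to0\quad\text{in probability.}$$

*Consequently, if $F\sim\Pi_n$ and $X_1',\dots,X_n'$ is a sample from $F$, then*

$$\max_iX_i'\big/\max_iX_i\to0\quad\text{in probability.}$$

Remark 5.1. A second sample of size $n$ from $F_0$ breaks the record of the first with probability $1/2$. The conjugate model gives this event a predictive probability tending to zero, for every fixed choice of $\alpha,\xi,r_0,\lambda_0$. The proof, given in the appendix, shows that no occupied component has location or scale of the order of the sample maximum.

## 6 Tail Consistency: Regression

Let $Y_i=\beta_0^\top t_i+X_i$, where the covariates $t_i$ are nonrandom and bounded and the error density $f_0$ is symmetric. As in Tokdar (2006), model the error density by $\{f(x)+f(-x)\}/2$, with $f$ as in (1.1), and give $\beta$ an independent prior.

**Theorem 6.1.** *Assume A and B, and suppose that the marginal posterior of $\beta$ is almost surely consistent at $\beta_0$. If (1.2) holds, then the posterior of the error distribution is tail consistent up to $x_n$.*

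Remark 6.1. Conditions for consistency of $\beta$ are given in Theorem 5.2 of Tokdar (2006). No rate for $\beta$ is needed here.

Proof of Theorem 6.1. Given $\beta$, the posterior is described by $Q$, with the residuals as data and with $\lambda_\Gamma$ symmetrized in $Q$ and in $\ell$. Symmetrization preserves pointwise inequalities between intensities. So Lemmas 3.1, 3.3 and 4.1 remain valid, as does Proposition 3.1 for symmetric $A$.

Repeat the proof of Theorem 4.1 with the sets $\{|x|\ge u\}$ and $[-u,u]$, $u>0$. It uses the data only through (4.1) and through (4.3), the latter now with $N(|x|>u)/2$ in place of $N(u,\infty)$. The errors have both properties almost surely, also with $b_n/2$ in place of $b_n$.

The properties persist if every point is moved by at most $\eta_n\to0$, because $\sup_u|\bar F_0(u\pm\eta_n)/\bar F_0(u)-1|\to0$. Hence the conditional posterior is tail consistent uniformly over any sequence of balls shrinking to $\beta_0$. Balls that shrink slowly enough have posterior mass tending to one. □

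## Appendix: Proofs

Proof of Lemma 3.1. Let $\mathcal M(d\Gamma)=e^{\|\Gamma\|}\mathcal G(d\Gamma)$, so that $Q\propto e^\ell\mathcal M$. Take $B\subset\Theta$ with $b=\alpha G_0(B)>0$. In the coordinates $\gamma=\Gamma(B)$, $1_B\Gamma/\Gamma(B)$ and $1_{B^c}\Gamma$, the measure $\mathcal M$ is a product, with first factor proportional to $\gamma^{b-1}d\gamma$. Rescaling $\gamma$ on each level set of $\psi$ gives, for $\Psi\ge0$,

$$\int\Psi(\psi\Gamma)\,d\mathcal M=e^{-\alpha\int\log\psi\,dG_0}\int\Psi\,d\mathcal M\le2^\alpha\int\Psi\,d\mathcal M. \tag{A.1}$$

For $t,K'>0$ we have $\int_{(t-K')_+}^t\gamma^{b-1}d\gamma\le K'\max(1,1/b)\,t^{b-1}$. Translating $\gamma$ therefore gives

$$\int\!\!\int_0^{K'}\Psi\Big(\Gamma+w\frac{1_B\Gamma}{\Gamma(B)}\Big)dw\,d\mathcal M\le K'\max(1,1/b)\int\Psi\,d\mathcal M. \tag{A.2}$$

For $d=(m,s)$ let

$$B_d=\{\theta:|\mu-m|\le s/K,\ 1+1/K\le\sigma/s\le1+2/K\}.$$

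Then $G_0(B_d)\ge2K^{-2}e^{-\mathrm{cost}(d)}$. For $\theta\in B_d$,

$$\sup_x\frac{\phi_d(x)}{\phi_\theta(x)}=\frac\sigma s\exp\Big\{\frac{(\mu-m)^2}{2(\sigma^2-s^2)}\Big\}\le e^{3/K}.$$

Put $K'=e^3K+1$. For $w\in[0,K']^D$, form $\Gamma_w$ from $\psi\Gamma$ by applying the translation in (A.2), with $(B_d,w_d)$, successively for each $d\in D$. By (A.1) and (A.2),

$$E_Q\int e^{\ell(\Gamma_w)-\ell(\Gamma)}dw\le2^\alpha\prod_dK'\max\{1,1/(\alpha G_0(B_d))\}. \tag{A.3}$$

Given $\nu$, restrict $w$ to the unit cube $0\le w_d-e^{3/K}\nu\{d\}\le1$. On this cube $\lambda_{\Gamma_w}\ge\lambda_{\psi\Gamma+\nu}$ and $\|\Gamma_w\|\le\|\psi\Gamma+\nu\|+e^3+|D|$. So the inner integral in (A.3) is at least

$$e^{-e^3-|D|}\sup_\nu e^{\ell(\psi\Gamma+\nu)-\ell(\Gamma)}.$$

The lemma follows. □

Proof of Lemma 3.2. Put $\epsilon=e^{-5R}$ and $\omega=\sum_{u\in\partial A}\delta_{(u,3H)}$. Call $(m,s)$ a *grid point* if $s=2^lh\le H$ for an integer $l\ge0$, $m\in(s/Z)\mathbb Z$ and $\Delta(m)\le12Zs$. Let $D$ consist of the grid points and the atoms of $\omega$. There are $O(R)$ scales, each with $O(Z^2)$ points, so $|D|\le CR^2$.

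Write $\Delta=\Delta(\mu)$. Call a point $\theta$ with $\sigma\le H$

- *outer* if $\mu\notin A$ and $\Delta>Z\max(\sigma,2h)$,
- *straddling* if $\sigma\ge2h$ and $\Delta\le Z\sigma$,
- *inner* otherwise.

Let $S$ consist of the inner points and those with $\sigma>H$, and set $\nu_\theta=0$ on $S$. For $\sigma>H$ the claims are trivial.

*Inner points.* Either $\mu\in A$ and $\Delta>Z\sigma$, or $\sigma<2h$ and $\Delta\le2Zh$. In both cases $A^+$ contains the interval $\mu\pm\max(z,Z)\sigma$. Hence

$$1-\Phi_\theta(A^+)\le e^{-\max(z,Z)^2/2}\le\epsilon e^{-z^2/8},$$

which gives the claims.

*Outer points.* For $x\in A$, some $u\in\partial A$ lies between $\mu$ and $x$, so $|x-\mu|\ge|x-u|+\Delta$. Since $H/\sigma\le ze^R$ and $z\ge Z$,

$$\phi_\theta(x)\le(3H/\sigma)e^{-z^2/2}\phi_{(u,3H)}(x)\le\epsilon e^{-z^2/8}\lambda_\omega(x).$$

Thus $\nu_\theta=\epsilon e^{-z^2/8}\omega$ works.

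*Straddling points.* Choose $s=2^lh$ with $2s\le\sigma<4s$, and put $\tau^2=\sigma^2-s^2$. Define

$$g=\sum_mp_m\phi_{(m,s)},\qquad p_m=(s/Z)\phi_{(\mu,\tau)}(m),$$

where the sum is over $m\in(s/Z)\mathbb Z$ with $|m-\mu|\le2Z\sigma$. All these $(m,s)$ are grid points. We have

$$\phi_{(\mu,\tau)}(m)\,\phi_{(m,s)}(x)=\phi_\theta(x)\,\phi_{(y,\rho)}(m),$$

where $y$ lies between $\mu$ and $x$ and $\rho=s\tau/\sigma\in[s\sqrt3/2,s]$. By Poisson summation,

$$\Big|\frac sZ\sum_{m\in(s/Z)\mathbb Z}\phi_{(y,\rho)}(m)-1\Big|\le2\sum_{j\ge1}e^{-2\pi^2j^2Z^2\rho^2/s^2}\le\epsilon/4 .$$

If $|x-\mu|\le Z\sigma$, the terms omitted from $g$ have $|m-y|>Z\sigma$. They contribute at most $e^{-Z^2/2}\le\epsilon/4$ to this Riemann sum. If $|x-\mu|>Z\sigma$, the boundary point $u$ nearest to $\mu$ satisfies $|x-u|\le2|x-\mu|$, and so

$$\phi_\theta(x)\le(3H/\sigma)e^{-Z^2/4}\phi_{(u,3H)}(x)\le\epsilon\lambda_\omega(x).$$

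Therefore, on all of $\mathbb R$,

$$g\le(1+\epsilon)\phi_\theta,\qquad \phi_\theta\le(1+\epsilon)g+\epsilon\lambda_\omega. \tag{A.4}$$

We now show by induction on $j\le R/\log2$ that every straddling or grid point with $\sigma<2^{j+1}h$ admits a measure $\nu'_\theta$ on $D$ with

$$1_A\phi_\theta\le\lambda_{\nu'_\theta},\qquad \|\nu'_\theta\|\le\Phi_\theta(A^+)+e_j,\qquad e_j=10(j+1)\epsilon.$$

Note that $e_j\le20R\epsilon\le1$. For inner grid points take $\delta_\theta$, and for outer ones take $\nu_\theta$. This covers $j=0$, where there are no straddling points. For a straddling point at stage $j+1$ take

$$\nu'_\theta=(1+\epsilon)\sum_mp_m\nu'_{(m,s)}+\epsilon\omega .$$

By (A.4), $\lambda_{\nu'_\theta}\ge1_A\phi_\theta$ and

$$\|\nu'_\theta\|\le(1+\epsilon)^2\{\Phi_\theta(A^+)+e_j\}+4\epsilon\le\Phi_\theta(A^+)+e_{j+1}.$$

This completes the induction.

Put $\nu_\theta=\nu'_\theta$ for straddling points. These have $e^{-z^2/8}\ge e^{-25R/8}$. Since $20R\le e^{7R/8}$ for $R\ge6$, claims 2 and 3 follow. □

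Proof of Lemma 5.1. Let $E$ be the event in question. It depends only on $1_T\Gamma$. Conditioning on $\mu/\sigma$ and using A, we get for $n\ge n_0(M)$

$$G_0(T)\le e^{-L(\sqrt v)}\log M+G_0(1+|\mu/\sigma|>\sqrt v)\le e^{-2cL_n},$$

with $c$ free of $M$. Under $\mathcal G$, the normalized restriction of $\Gamma$ to $T$ is a Dirichlet process with total parameter $b=\alpha G_0(T)$. In its stick-breaking representation (Sethuraman, 1994), the mass left after $J$ breaks is $\exp(-\sum_{j\le J}\eta_j)$, where the $\eta_j$ are independent exponentials of rate $b$. Crowding forces every $\eta_j$ to be below $L_n$. Hence

$$\mathcal G(E)\le(bL_n)^J\le e^{-cJL_n}. \tag{A.5}$$

Write $\lambda_\Gamma=\lambda_1+\lambda_2$ for the contributions of $T$ and of its complement. Put $d=(0,2Mv)$ and $g=10Mw\,\phi_d$. Then $g\ge w/v$ on $\{|x|\le2Mv\}$.

On $E$ we have $\lambda_1\le g$ for $|x|\le v/10$, by (2.1). The same holds for $|x|\ge2Mv$. Indeed, there $|x-\mu|\ge|x|/2\ge Mv\ge\sigma$ for $\theta\in T$, which gives $\phi_\theta(x)\le2\phi_d(x)$. Thus on $E$,

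$$\prod_i\lambda_\Gamma(X_i)\le Y\prod_i(\lambda_2+g)(X_i),\qquad Y=\prod_{i:\,v/10<|X_i|<2Mv}\Big\{1+\frac{v\lambda_1(X_i)}w\Big\}.$$

Under $\mathcal G$, $1_EY$ is independent of $\lambda_2$. Using $\lambda_2\le\lambda_\Gamma$, Lemma 3.1 and (2.2), we obtain

$$Q(E)\le E_{\mathcal G}[1_EY]\;e^{10Mw}\,E_Q\,e^{\ell(\Gamma+10Mw\delta_d)-\ell(\Gamma)}\le E_{\mathcal G}[1_EY]\;e^{C(Mw+L_n)}.$$

For fixed $\Gamma\in E$, Assumption C and (2.3) show that the expectation of $Y$ over the data is at most

$$\exp\Big\{nv\sup_{|x|>v/10}f_0(x)\Big\}\le e^{Ck(v)}.$$

With (A.5), this gives $\mathbb P(E)\le\exp\{C(Mw+k(v)+L_n)-cJL_n\}$. Take $C_1=(C+2)/c$. □

Proof of Theorem 5.2. Let $k(a_n)=1$, $k(u_n)=L_n$ and $p=\kappa+2$. Extend $\mathbb P$ by latent variables $\theta_1,\dots,\theta_n$. Given the data and $\Gamma$, they are independent with laws $\phi_\theta(X_i)\Gamma(d\theta)/\lambda_\Gamma(X_i)$. Their ties partition the sample into clusters.

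We use two standard facts (see Lo, 1984). Given the data and the $\theta_i$, $\Gamma$ is a gamma process with shape $\alpha G_0+\sum\delta_{\theta_i}$. Given the data and the partition, the cluster values are independent and follow their conjugate posteriors.

For a cluster of size $m$, put $\rho^2=1+m^{-1}\sum X_i^2$, the sum being over the cluster. Its value can be written as

$$\sigma=c_1\rho/\chi,\qquad \mu=c_2\rho+\sigma\zeta/\sqrt{m+1/\xi}.$$

Here $C^{-1}\le c_1^2\le Cm$ and $|c_2|\le1$. The variable $\zeta$ is standard normal, and $\chi^2$ is an independent chi-square with $q=m+2r_0$ degrees of freedom. This has two consequences.

(i) If $m\ge2p$, then $E|\theta|^p\le C\rho^p$.

(ii) If $m$ and $\rho/v$ stay bounded, the conditional laws of $\theta/v$ given $|\theta|>v$ are tight on $\Theta$.

The first is immediate. For the second, $\Pr(\chi<y)\asymp y^q$ for bounded $y$, and the upper bound holds for all $y$. So $\Pr(|\theta|>v)\ge c(\rho/v)^q$, while $\Pr(|\theta|>Mv)\le C(\rho/(Mv))^q$ for large $M$. It remains to consider the event $\{|\theta|>v,\ \sigma<\epsilon v\}$. If $\rho\le v/2$, its probability is at most

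$$C(\rho/v)^q\,E[(1+|\zeta|)^q;\ 1+|\zeta|>1/(2\epsilon)].$$

If $\rho>v/2$, it forces $\chi>c/\epsilon$. In both cases its conditional probability tends to zero uniformly as $\epsilon\to0$.

We also use the following observation.

(iii) Fix $J$. Suppose that, with probability tending to one, all windows in a given list have mass at most $CL_n$ and are not $J$-crowded. Then, with probability tending to one, each contains at most $J$ cluster values.

To see this, condition on the $\theta_i$ and consider the first window containing $J+1$ cluster values, if there is one. Their weights are gamma variables of shape at least one. So they all exceed $CL_ne^{-L_n}$ with probability tending to one, which is incompatible with the hypothesis.

*Step 1: tightness.* We show that

$$U_n=\sum_{i:\,|\theta_i|>u_n}\min(1,|\theta_i|/a_n)^p\quad\text{and}\quad U_n'=\int\min(1,|\theta|/a_n)^p\,d\Gamma$$

are bounded in probability.

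By (i) and Jensen's inequality, the contribution to $U_n$ of clusters of size at least $2p$ has conditional mean at most $Ca_n^{-p}\sum_i(1+|X_i|^p)$. This is $O_{\mathbb P}(1)$ by Karamata's theorem, since $p>\kappa$ and $\max|X_i|=O_{\mathbb P}(a_n)$.

Next, apply (4.2) with $b_n=L_n$, Lemma 5.1 and (iii). For a constant $J$, with probability tending to one, each window $T(2^ju_n,2)$ with $u_n\le2^ju_n\le n^{2/\kappa}$ contains at most $J$ cluster values. So clusters of size below $2p$ with $|\theta|\le a_n$ contribute a bounded geometric series.

To count the clusters of size below $2p$ with $|\theta|>a_n$, restrict to $\max|X_i|\le Ma_n$. Condition on the data, the partition, and which values exceed $a_n$ in norm. By (ii), for some $M'$ each such cluster independently falls in $T(a_n,M')$ with probability at least $1/2$. That window contains a bounded number of values with probability tending to one. So the number of these clusters is $O_{\mathbb P}(1)$, and $U_n=O_{\mathbb P}(1)$.

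The part of $U_n'$ over $\{|\theta|>u_n\}$ has conditional mean at most $\alpha+U_n$. By (4.2) and (2.3), the rest is at most $CL_n(u_n/a_n)^p$ with probability tending to one. This tends to zero because $L_n\le C(a_n/u_n)^{\kappa+1}$. Hence $U_n'=O_{\mathbb P}(1)$.

In particular, $m_n(r)=\#\{i:|\theta_i|>ra_n\}$ is $O_{\mathbb P}(1)$ for each $r>0$. By (ii) again, with probability arbitrarily near one, all $\theta_i/a_n$ of norm above $r$ lie in a fixed compact subset of $\Theta$.

*Step 2: $\max_i|\theta_i|/a_n\to0$ in probability.* Suppose instead that $\mathbb P(m_n(\delta)\ge1)\ge5\epsilon$ along a subsequence, for some $\delta,\epsilon>0$. By Step 1, along a further subsequence the point processes $\sum_i\delta_{|\theta_i|/a_n}$ converge in law on $(0,\infty]$ to a locally finite process $\mathcal N$ with no point at infinity.

Apply Lemma 5.1 and (iii) to $T(a_n/M,M^2)$ with $w=\sqrt{L_n}$. This shows that $\mathcal N$ has at most $\lceil2C_1\rceil$ distinct points in $(1/M,M)$, for every $M$. So $\mathcal N$ is almost surely finite. Hence there is a single integer $j$ such that

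$$\limsup_n\mathbb P(m_n(r)\ge j)\le\epsilon\quad\text{for every } r>0. \tag{A.6}$$

Choose $M$ so that, for large $n$, the $j$ largest observations lie in $I_n=[a_n/M,Ma_n]$ outside probability $\epsilon$. If $m_n(\delta)\ge1$, then outside a further probability $\epsilon$, some $\theta_i/a_n$ lies in a fixed compact subset of $\Theta$ and the weight $\Gamma\{\theta_i\}$ is bounded below. In that case $\lambda_\Gamma\ge c/a_n$ on $I_n$.

For $|\theta|\le ra_n$ with $r<1/(2M)$, we have $a_n\phi_\theta\le C(|\theta|/a_n)^{p+1}$ on $I_n$. So, given the data and $\Gamma$, each of the $j$ largest observations is allocated to $\{|\theta|\le ra_n\}$ with probability at most $CrU_n'$. For small $r$, outside one more probability $\epsilon$, none of them is. Then $\mathbb P(m_n(r)\ge j)\ge2\epsilon$ for large $n$, contradicting (A.6).

*Step 3: conclusion.* On $\{m_n(\delta)=0\}$, $W(\delta a_n)$ is conditionally gamma with shape $\alpha G_0(|\theta|>\delta a_n)\to0$. So $W(\delta a_n)\to0$ in probability for every $\delta>0$. For $\delta<\eta/2$,

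$$\Lambda(\eta a_n,\infty)\le W(\delta a_n)+C_\eta\,\delta\,U_n' .$$

Letting $n\to\infty$ and then $\delta\to0$ gives $n\bar F(\eta a_n)\to0$ in $\mathbb P$-probability for every $\eta>0$.

If $k(x_n)=O(1)$, then eventually $x_n\ge\eta a_n$ for some $\eta>0$, and the first assertion follows. For the second, $\max X_i'\le\eta a_n$ with probability tending to one for every $\eta$, and $\max X_i'>0$ with probability tending to one by Theorem 4.1. Since $\max X_i/a_n$ has a Fréchet limit, the ratio tends to zero. □
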